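# A Polynomial-time Algorithm for One-bit Approximate Equilibria of Repeated Two-player Stochastic Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Polynomial-time algorithms based on the folk theorem make the players follow a schedule whose length depends on the game and the accuracy. We show that no schedule is needed. For any repeated two-player stochastic game with observed actions and average payoffs, we compute a subgame-perfect $\epsilon$-equilibrium in which each player has one bit of memory. The running time is polynomial in the size of the game, the expected length of a round, and $\log(1/\epsilon)$. The method gives exact one-bit Nash equilibria for repeated matrix games, and for repeated partial-information games with perfect recall whose play is revealed after each round. Both bits matter: if one player has no memory and the other has polynomially many memory states, the problem is PPAD-hard at inverse-polynomial accuracy. Our equilibria need not be egalitarian, and we show that finding egalitarian stationary play is NP-hard.

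## 1 Problem Statement

Stochastic games (Shapley, 1953) describe agents who jointly steer a system from state to state. A two-player game has finite sets of states $\mathcal S$ and actions $A_1,A_2$, a start state $s_0$, transition probabilities $\mathcal T$, utilities $U_1,U_2$, and a continuation probability $\gamma<1$. All data are rational, and utilities are scaled to $[0,1]$. We write $-i$ for the opponent of player $i$, and set
$$H=1/(1-\gamma),\qquad m=|\mathcal S|\,(|A_1|+|A_2|).$$

A *round* begins in $s_0$ and survives each step with probability $\gamma$, so its expected length is $H$. A player's payoff for the round is the sum of its utilities. The repeated game consists of infinitely many rounds, and the players observe states, actions and the ends of rounds. A matrix game is the case $\gamma=0$.

Players care about their expected average payoff over the first $N$ rounds as $N\to\infty$. A profile is an *$\epsilon$-equilibrium* if these averages converge and no unilateral deviation has a limit superior more than $\epsilon$ higher. Deviations may use unlimited memory.

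Littman and Stone (2005) used the folk theorem to compute an equilibrium of a repeated matrix game in polynomial time. Munoz de Cote and Littman (2008) extended the idea to stochastic games with their algorithm FolkEgal. Its players do two things that stationary players cannot. They *alternate* between two joint policies in a prescribed proportion, and they *threaten* to punish departures.

A threat takes one bit of memory. Alternation takes a counter, whose range is not bounded by any constant. The counter appears to be essential, because there may be no deterministic stationary profile that both players would accept. If they randomize instead, a player can shift its probabilities without ever making a forbidden move, and detecting that seems to require counting too.

We therefore ask: **how much memory must the players have before an equilibrium becomes easy to compute?** The answer is one bit each.

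1. With one bit each, a subgame-perfect $\epsilon$-equilibrium can be found in time polynomial in the input size, $H$ and $\log(1/\epsilon)$. Play is stationary until someone deviates (Theorem 1).
2. For matrix games, and for perfect-recall game trees whose leaf is revealed after each round, an exact one-bit Nash equilibrium can be found in polynomial time (Theorem 2). Munoz de Cote and Littman left partial-information games for future work.
3. If one player has no memory and the other has $K$ memory states, with $K$ in unary, the problem is PPAD-hard for matrix games with $O(n)$ actions and $\epsilon=\Theta(1/(n^8K))$ (Theorem 3).

Threats alone thus make equilibrium tractable. Alternation is what makes FolkEgal's choice of a *fair* equilibrium tractable (Theorem 4).

## 2 Background

### 2.1 Strategies with Finite Memory

A *stationary* strategy assigns a distribution over actions to each state. A *$K$-mode machine* has $K$ private memory states, called modes, and a stationary strategy for each mode. After every step it updates its mode, possibly at random. The update depends on the current mode, the state, the joint action, and whether the round has ended. One bit means $K=2$.

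We call a pair of machines a *subgame-perfect* $\epsilon$-equilibrium if it is an $\epsilon$-equilibrium when started from any state and any pair of modes. No player can then gain more than $\epsilon$ after any history, whatever it believes about the other's mode.

### 2.2 Minimax Strategies on Menus

A system of *menus* $C$ gives each player a nonempty set $C_i(s)\subseteq A_i$ in each state. Confine the players to their menus for one round, and let $i$ maximize $U_i$ while $-i$ minimizes it. Write $v_i^C(s)$ for the value of this zero-sum game from $s$. With full menus it is the *security value* $v_i(s)$.

For $V_i:\mathcal S\to[0,H]$, an action $a$ of player $i$ and an action $b$ of its opponent, put
$$Q_i(s,a,b)=U_i(s,a,b)+\gamma\sum_{s'}\mathcal T(s'\mid s,a,b)\,V_i(s').$$
This number lies in $[0,H]$. We extend $Q_i$ linearly to mixed actions.

The subroutine $\mathrm{Game}(U_i,C,\eta)$ computes $V_i$ within $\eta/2$ of $v_i^C$ at every state. It then solves each matrix game $Q_i(s,\cdot,\cdot)$ on the menus exactly. This gives a stationary *defensive* strategy $\delta_i$ for player $i$ and a stationary *attack* strategy $\alpha_{-i}$ for its opponent. By Shapley's equation, the value of the matrix game is within $\eta/2$ of $v_i^C(s)$. Hence
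$$Q_i(s,\delta_i(s),b)\ge V_i(s)-\eta\quad\text{for all } b\in C_{-i}(s),\tag{1}$$
$$Q_i(s,a,\alpha_{-i}(s))\le V_i(s)+\eta\quad\text{for all } a\in C_i(s).\tag{2}$$
Value iteration with rounding implements Game in time polynomial in the input size, $H$ and $\log(1/\eta)$.

We will also use the standard *telescoping bound*. Suppose that at every step of a round, the expectation of $Q_i$ given the history is at most $V_i(\text{current state})+c$. Summing over steps with weights $\gamma^t$ shows that $i$'s expected payoff from $s$ is at most $V_i(s)+cH$. The corresponding lower bound holds too.

### 2.3 Earlier Work

Without memory the problem is PPAD-hard, both for matrix games (Chen et al., 2009) and for turn-based stochastic games (Daskalakis et al., 2023; Jin et al., 2023). With three players and discounting it is hard even with unlimited memory (Borgs et al., 2010). Halpern et al. (2013) avoid that barrier for computationally bounded players, again using a long schedule. We know of no earlier polynomial-time construction with a constant number of modes, even for general two-player matrix games.

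The closest construction is for turn-based games (Thuijsman & Raghavan, 1997). There the defensive strategies can be deterministic, so the players can simply use them and punish any departure. With simultaneous moves this fails, as Section 5.1 illustrates.

We borrow several ideas. A completely mixed optimal strategy forces the opponent's optimal strategies to equalize payoffs (Kaplansky, 1945). Aumann and Maschler (1972) discuss the resulting link between equilibrium payoffs and security values. Czumaj et al. (2019) use the two players' zero-sum games to obtain constant-error equilibria of one-shot games. Two-mode machines that forgive at random appear in Ely and Välimäki (2002). Our new step is a way to reach the completely mixed case for both players at once without sacrificing either security value.

## 3 Algorithm Description

Imagine first that zero-sum games can be solved exactly. Suppose a player discards every action that its defensive strategy does not use. Its own value is unchanged, since that strategy is still available. Its opponent's value can only rise, since the opponent now faces fewer attacks. The opponent's defensive strategy may change, so we solve the games again and repeat.

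Menus only shrink, so the process soon stops. At that point each defensive strategy uses its entire menu. Every action on $i$'s menu must then be a best response to the attack strategy $\alpha_{-i}$.

Now let *both players use their attack strategies* for the final menus. Each is indifferent among all the actions on its own menu, so neither can profit by shifting probabilities. Each receives at least its original security value. The only deviation left is to leave the menu, and that is visible immediately.

Figure 1 gives the algorithm. Values of stochastic games can be irrational, so it solves them approximately and discards actions whose probability is below a threshold $\kappa$. The threats $\tau_i$ come from the unrestricted game. Occasional forgiveness makes them credible.

```
Define FolkBit(U_1, U_2, ε):
    Let κ := ε/((4m+6)H²),  η := κ²/2,  q := ε/(2H)
    Let C_i(s) := A_i for each player i and state s
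    // Threats
    Let (·, τ_2, ·) := Game(U_1, C, η)
    Let (·, τ_1, ·) := Game(U_2, C, η)
    // Shrink the menus
    Repeat:
        Let (δ_1, α_2, V_1) := Game(U_1, C, η)
        Let (δ_2, α_1, V_2) := Game(U_2, C, η)
        Delete from each C_i(s) every a with δ_i(s)(a) < κ
    Until a pass deletes nothing
    Return Machine(1), Machine(2)

Define Machine(i):
    Start calm. At each step, in state s:
        Play α_i(s) if calm, τ_i(s) if angry
        If the opponent's action is not in C_{-i}(s), become angry
        If angry and the round has ended, become calm with probability q
```

*Figure 1: The algorithm and the two-mode machines it returns.*

## 4 Algorithm Analysis

Fix $0<\epsilon\le1$. Since $\kappa\le1/|A_i|$, no menu ever becomes empty. At most $m$ actions are deleted, so there are at most $m+1$ passes. It remains to control the errors and check the incentives.

**Claim 1:** The final menus satisfy $v_i^C(s)\ge v_i(s)-2m\kappa H^2$ for both players and all states.

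Consider a pass that changes $C$ to $C'$ and deletes $d$ actions of player $i$, counted over all states.

1. If $d=0$, then $v_i^{C'}\ge v_i^C$, because only the minimizer has lost options.

2. If $d\ge1$, let $\delta_i'(s)$ be $\delta_i(s)$ conditioned on the surviving actions. This moves at most $d\kappa$ of probability. Since $Q_i\in[0,H]$, inequality (1) gives
$$Q_i(s,\delta_i'(s),b)\ge V_i(s)-\eta-d\kappa H$$
for every $b\in C_{-i}(s)$, and so for every $b\in C'_{-i}(s)$. By the telescoping bound,
$$v_i^{C'}\ \ge\ V_i-\eta H-d\kappa H^2\ \ge\ v_i^C-2\eta H-d\kappa H^2\ \ge\ v_i^C-2d\kappa H^2 .$$

Adding over the passes proves the claim.

From now on, $C$, $\delta_i$, $\alpha_i$ and $V_i$ refer to the last pass.

**Claim 2:** Against $\alpha_{-i}$, every strategy for a round that stays on $i$'s menus earns within $\kappa H$ of $V_i(s)$ from each state $s$. This includes history-dependent strategies.

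Fix $s$. For $a\in C_i(s)$ define the slack
$$t_a=V_i(s)+\eta-Q_i(s,a,\alpha_{-i}(s)).$$

1. Every slack is nonnegative, by (2).
2. Averaging (1) over $\alpha_{-i}(s)$ gives $\sum_a\delta_i(s)(a)\,t_a\le2\eta$.
3. The last pass deleted nothing, so every weight $\delta_i(s)(a)$ is at least $\kappa$.

Hence $0\le t_a\le2\eta/\kappa=\kappa$. As $\eta\le\kappa$, we get $|Q_i(s,a,\alpha_{-i}(s))-V_i(s)|\le\kappa$. The telescoping bound proves the claim.

Let $p_i(s)$ be $i$'s expected payoff for a round played from $s$ under $(\alpha_1,\alpha_2)$, and write $p_i=p_i(s_0)$. Claim 2 applies to $\alpha_i$, so $|p_i(s)-V_i(s)|\le\kappa H$. Together with Claim 1, this gives
$$p_i(s)\ge v_i(s)-(2m+2)\kappa H^2 .\tag{3}$$

**Claim 3:** Let player $i$ use any strategy against $\mathrm{Machine}(-i)$. In a round that the machine starts angry, $i$ expects at most $p_i+\epsilon/2$. In a round that the machine starts calm, $i$ expects at most $p_i+\epsilon/2+H\ell$, where $\ell$ is the probability that $i$ leaves its menu in that round.

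1. An angry machine plays $\tau_{-i}$ for the whole round. Apply (2) and the telescoping bound to the call that produced $\tau_{-i}$. Using (3), player $i$ earns at most
$$v_i(s_0)+2\eta H\ \le\ p_i+(2m+3)\kappa H^2\ =\ p_i+\epsilon/2 .$$

2. For a calm start, modify $i$'s strategy as follows: at the first step where it would leave its menu, switch to $\alpha_i$ for the rest of the round. The machine then stays calm. By Claim 2, the modified strategy earns at most $p_i+2\kappa H\le p_i+\epsilon/2$. The two plays agree before the switch, which occurs with probability $\ell$. From that step on, the original strategy expects at most $H$ and the modified one at least $0$.

**Claim 4:** Against $\mathrm{Machine}(-i)$, started in either mode, every strategy has expected average payoff at most $p_i+\epsilon+H/N$ over $N$ full rounds.

Call a round an *offense* if the machine starts it calm and $i$ leaves its menu. Between any two offenses the machine must forgive, and each round ends in forgiveness with probability at most $q$. The expected number of offenses is therefore at most $1+qN$. By Claim 3, the expected total payoff is at most
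$$N(p_i+\epsilon/2)+H(1+qN)=N(p_i+\epsilon)+H .$$

To combine the claims, start both machines from any state and any pair of modes. After each round, both are calm with conditional probability at least $q^2$. Once both are calm they remain so. Following the machines therefore yields the long-run average $p_i$. By Claim 4 no deviation yields more than $p_i+\epsilon$, since an initial partial round adds at most $H$ to the total. We have proved the main result.

**Theorem 1.** *For a repeated two-player stochastic game with observed actions and average payoffs, FolkBit returns a subgame-perfect $\epsilon$-equilibrium of two-mode machines. Equilibrium play is stationary, and from every state it gives each player at least its security value minus $\epsilon$. The algorithm makes $O(m)$ calls to Game and runs in time polynomial in the input size, $H$ and $\log(1/\epsilon)$.*

Claim 4 also shows that the same machines form an $(\epsilon+H/N)$-equilibrium of the game with only $N$ rounds.

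The polynomial dependence on $H$ comes only from value iteration. A recent preprint of Asadi et al. (2026, Theorem 1.1), building on work by OpenAI, approximates zero-sum values within $2^{-a}$ in time polynomial in the input size and $a$, for stopping probabilities of the form $2^{-k}$. Any rational $\gamma$ reduces to that case: take $2^{-k}\le1-\gamma$ and send the excess stopping probability to a worthless absorbing state. With their solver, FolkBit is polynomial in the input size and $\log(1/\epsilon)$ alone.

## 5 Further Results

### 5.1 An Example

Consider the following matrix game, with utilities left unscaled and zero-sum games solved exactly.

| | column 1 | column 2 | column 3 |
|---|---|---|---|
| row 1 | 12, 0 | 0, 8 | −2, 14 |
| row 2 | 4, 12 | 8, 4 | 6, 0 |
| row 3 | 14, −2 | 0, 6 | −6, 0 |

Both security values are 5. They are certified by $\delta_1=\delta_2=(\frac18,\frac78,0)$, $\tau_1=(0,\frac12,\frac12)$ and $\tau_2=(\frac12,0,\frac12)$. No entry gives both players 5, so no single pure profile can be enforced. Watching supports cannot enforce the defensive pair either. Player 1 would raise its payoff from 6.75 to 7.5 by always choosing row 2.

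The first pass deletes row 3 and column 3. In the second pass both values rise to 6, and both defensive strategies are $(\frac14,\frac34)$, so the loop stops. Both attack strategies are $(\frac12,\frac12)$, and playing them gives payoffs $(6,6)$. Each player could earn 7 with its deleted action, so the threats are needed. For comparison, FolkEgal reaches $(\frac{22}3,\frac{22}3)$ by alternating.

### 5.2 Exact Equilibria with Partial Information

Now let the stage game be a finite two-player game tree with chance moves, information sets, perfect recall and rational data, with payoffs in $[0,1]$. FolkEgal's search for efficient payoffs does not carry over, because even maximizing a common payoff is NP-hard here (Chu & Halpern, 2001). Our method needs only zero-sum solutions.

**Theorem 2.** *Suppose such a game is repeated with average payoffs, and the leaf reached is revealed after each round. An exact Nash equilibrium in which each player has two behavior strategies and carries one bit between rounds can be computed in polynomial time. Repeated matrix games are a special case.*

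*Proof.* We use the sequence form (von Stengel, 1996). A strategy is represented by its *realization plan*, which assigns to each action the product of the player's own probabilities up to and including that action. Plans are the nonnegative solutions of a linear system, and payoffs are bilinear in them.

A menu $C_i$ is now a set of actions. Let $X_i^C$ be the polytope of plans that vanish outside $C_i$. Starting from full menus, solve both zero-sum games on $X_1^C\times X_2^C$ exactly by linear programming. Delete every action to which the defensive plan $\delta_i$ assigns zero, and repeat until nothing is deleted. Each program is a restriction of the original one, so the total time is polynomial.

A player's defensive plan survives each deletion, and its opponent's polytope only shrinks. The final values therefore satisfy $v_i^C\ge v_i$.

At the end, $\delta_i$ is positive on all of $C_i$. For any $x\in X_i^C$, the plan $\delta_i+t(\delta_i-x)$ thus lies in $X_i^C$ for small $t>0$. Since $\delta_i$ maximizes the linear function $U_i(\cdot,\alpha_{-i})$ on $X_i^C$, that function equals $v_i^C$ throughout $X_i^C$.

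Player $i$ uses $\alpha_i$ until a revealed leaf shows an off-menu action by its opponent. Afterward it always uses $\tau_i$, its attack strategy from the first pass. This profile pays $v_i^C$ per round.

Consider a deviation by $i$ in a round played against $\alpha_{-i}$. At any information set reached by $i$'s own on-menu actions, some action is on the menu, because $\delta_i$ gives the preceding sequence positive weight. Replacing off-menu choices by such actions gives a plan in $X_i^C$. The replacement affects the outcome only when an off-menu action would have been played. So $i$ expects at most $v_i^C$ plus the probability of that event.

The event triggers permanent punishment, so it occurs in at most one round played against $\alpha_{-i}$. Punishment rounds pay at most $v_i\le v_i^C$ in expectation. The deviator's expected $N$-round average is therefore at most $v_i^C+1/N$. ∎

### 5.3 Both Players Need Their Bit

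**Theorem 3.** *There is a constant $c_0>0$ for which the following problem is PPAD-hard. Given a $2n\times n$ matrix game with payoffs in $[0,1]$ and an integer $K$ in unary, find a $c_0/(n^8K)$-equilibrium of the repeated game in which Player 1 has at most $K$ modes and Player 2 has one.*

We use two published results.

- Finding a $1/n$-approximate Nash equilibrium of an $n\times n$ one-shot game with payoffs in $[0,1]$ is PPAD-hard (Chen et al., 2009).
- In a $K$-state Markov chain with a given start, each long-run state frequency is a ratio of two polynomials in the transition probabilities. They have nonnegative coefficients and degree less than $K$, and depend only on which transitions are possible. This is the Markov chain tree theorem of Leighton and Rivest (1986), who used it to limit how well finite memory can estimate a probability.

The idea is to hide a hard game in changes of probability too small for $K$ modes to notice.

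*Proof.* Let $(P_1,P_2)$ be an $n\times n$ game with entries in $[0,1]$. Put
$$\xi=\frac1{12n^2},\qquad M=\frac{4n}{\xi},\qquad r=\frac{\xi}{20nK},\qquad \epsilon=\frac{\xi r}{M}=\Theta\!\left(\frac1{n^8K}\right).$$
Let $u$ be the uniform distribution on columns. Write each mixed action of Player 2 as
$$y=(1-r)u+rz .$$
The entries of $z$ sum to 1 but may be negative. Player 1 has the $n$ original rows and $n$ new *guard* rows, with these payoffs against $y$:

| row | $U_1$ | $U_2$ |
|---|---|---|
| original $a$ | $(r/M)\,(P_1z)_a$ | $r\,(P_2(z-u))_a$ |
| guard $k$ | $-r z_k$ | $r\,(z_k-1/n)$ |

These expressions are affine in $y$ and lie in $[-1,1]$, so they define a matrix game. Rescaling it to $[0,1]$ only halves $\epsilon$. Player 2 earns exactly 0 by playing $u$, whatever Player 1 does.

Take an $\epsilon$-equilibrium in which Player 2 always plays $y$. Let $x(y')$ be the long-run distribution of the machine's rows against a stationary $y'$. The long-run payoffs are then $U_i(x(y'),y')$. Write $x=x(y)$, which can be computed by linear algebra.

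Call $(M/r)\,U_1(\text{row},y)$ the *score* of a row, and its shortfall from the best score its *regret*. Player 2 does not react to Player 1, so the average regret under $x$ is at most $\epsilon M/r=\xi$.

**Step 1: $z$ is nearly a distribution.** Let $\mu=\max_k(-z_k)$, and suppose that $\mu>4/M$. The best score is at least $M\mu$. The positive entries of $z$ sum to at most $1+n\mu\le M\mu/2$.

Consider the original rows together with the guards having $z_k>0$. Each has regret at least $M\mu/2$, so their total mass under $x$ is at most $2\xi/(M\mu)\le\xi/2$. Each pays Player 2 at most $rM\mu/2$, while every other row pays it at most $-r/n$. Therefore
$$U_2(x,y)/r\ \le\ \xi-(1-\xi/2)/n\ <\ -\xi .$$
Player 2 would then gain more than $\epsilon$ by playing $u$, a contradiction.

So the negative entries of $z$ have total magnitude at most $4n/M=\xi$. Let $\bar z$ be the positive part of $z$, normalized to sum to 1. Then
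$$|h\cdot z-h\cdot\bar z|\le\xi\quad\text{for all }h\in[0,1]^n.\tag{4}$$

**Step 2: the machine barely reacts.** Let $y^k=(1-r)u+re_k$, where $e_k$ is the $k$th unit vector. All entries of $ny$ and $ny^k$ lie in $[1-2nr,\,1+2nr]$. Corresponding entries are therefore within a factor $\exp(5nr)$ of each other.

The machine's transition probabilities are nonnegative linear functions of Player 2's mixed action, so they obey the same bound. By the tree theorem, corresponding entries of $x(y^k)$ and $x$ are within a factor $\exp(10nrK)=\exp(\xi/2)\le1+\xi$. Hence $\|x(y^k)-x\|_1\le\xi$.

Let $w_k$ be the mass of guard $k$ under $x$, and define
$$g_k=\sum_{a\text{ original}}x_aP_2(a,k)+w_k\ \in[0,1].$$
Player 2's equilibrium payoff is $r\,g\cdot(z-u)$. Against $y^k$, every row pays Player 2 an amount in $[-r,r]$. Deviating to $y^k$ therefore earns at least $r(g_k-g\cdot u-\xi)$. The equilibrium condition and (4) give
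$$g_k\le g\cdot\bar z+2\xi+\xi/M\quad\text{for all }k.\tag{5}$$

**Step 3: decoding.** By (4) the best score is at least $-\xi$. A guard with $z_k>0$ thus has regret at least $M\bar z_k-\xi$, which implies $w\cdot\bar z\le2\xi/M$. Substituting in (5) and using $M\ge3$,
$$g_k\le\sum_{a\text{ original}}x_aP_2(a,\bar z)+3\xi\quad\text{for all }k.\tag{6}$$

Let $\rho$ be the mass of the original rows. Some $w_k$ is at least $(1-\rho)/n$, so (6) gives $(1-\rho)/n\le\rho+3\xi$. It follows that $\rho\ge1/(4n)$.

Let $\bar x$ be $x$ conditioned on the original rows, and consider $(\bar x,\bar z)$ in the one-shot game $(P_1,P_2)$. By (6), Player 2 can gain at most $3\xi/\rho\le1/n$. By the regret bound and (4), Player 1 can gain at most $\xi/\rho+2\xi\le1/n$. So $(\bar x,\bar z)$ is a $1/n$-approximate equilibrium. ∎

Theorems 2 and 3 settle every fixed memory budget for repeated matrix games. With $K_1$ and $K_2$ modes and $\epsilon$ part of the input, finding an $\epsilon$-equilibrium takes polynomial time if $\min(K_1,K_2)\ge2$ and is PPAD-hard otherwise.

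### 5.4 What Alternation Is For

A player's *advantage* is its payoff minus its security value. FolkEgal approximates the *egalitarian point*, which maximizes the smaller advantage. No algorithm with stationary equilibrium play can be expected to match this, even when stationary play could attain that point. The proof adapts the subset-sum reduction for deterministic policies in multi-objective MDPs (Chatterjee et al., 2006).

**Theorem 4.** *For two-player stochastic games with $\gamma=1/2$ and utilities written in binary, it is NP-hard to distinguish two cases: (a) a deterministic stationary profile attains the egalitarian point, with both advantages positive; (b) no stationary profile gives both players a positive advantage.*

*Proof.* Take a PARTITION instance of positive integers $c_1,\dots,c_n$ with sum $c$. At $s_0$, which pays nothing, each player opts in or out. If both opt in, the next state is uniform on $\{1,\dots,n\}$. All other transitions lead to a worthless absorbing state.

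In state $k$, each player names a winner. If they agree, the winner gets $\frac1{2n}+c_k$ and the loser gets $\frac1{2n}-c_k$. If they disagree, both get $-2c$. Both security values are 0, and rescaling utilities does not affect the signs of advantages.

The two payoffs always sum to at most $\gamma/n$. A balanced partition gives each player $\gamma/(2n)$, which is case (a).

Conversely, take a stationary profile with both payoffs positive. In state $k$, let $f_k$ and $f_k'$ be the probabilities of the two agreements, and let $\mu_k$ be the probability of disagreement. With $D=\sum_kc_k(f_k-f_k')$, positivity of both payoffs implies
$$|D|<\tfrac12-2c\sum_k\mu_k .$$
The players randomize independently, so $f_kf_k'\le\mu_k^2/4$. Thus $\min(f_k,f'_k)\le\mu_k/2$ and $|f_k-f_k'|\ge1-2\mu_k$. Hence $D$ is within $2c\sum_k\mu_k$ of some signed sum $\sum_k\pm c_k$. That integer has magnitude below $1/2$, so it is zero and a balanced partition exists. ∎

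## 6 Future Work

One bit per player is the threshold at which equilibria of repeated two-player games become efficiently computable. Theorem 1 is subgame perfect but approximate, while Theorem 2 is exact but uses permanent threats. We do not know whether exact subgame-perfect equilibria with constant memory can be found in polynomial time, even for matrix games. Our bit can also remember an offense for many rounds. It is open whether the problem stays tractable when players recall only the previous round.
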